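\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{Neural Tangent Kernel:\\ Convergence along Training Paths of Unbounded Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacot, Gabriel and Hongler proved that the Neural Tangent Kernel (NTK) of an infinitely wide network stays constant along any training direction $d_t$ of bounded length $\int_0^T\|d_t\|\,dt$. At width $n$, no condition on the length alone can reach beyond the order $\sqrt n$. We prove that the length can be replaced by the $p$-variation of rough path theory, for any $p\ge1$. For networks of any depth with a smooth nonlinearity, a direction of $p$-variation at most $\rho$, with $1\le\rho\le\sqrt n/\mathrm{polylog}(n)$, moves the NTK by at most $\mathrm{polylog}(n)\,\rho^2/n$. This holds simultaneously for all datasets in a ball and all directions, with no bound on the length or on the training time.

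The threshold is optimal up to the power of the logarithm, and the logarithm cannot in general be removed. For every $k$, we exhibit a periodic direction under which the NTK stays constant until time $n^{k/2}/\mathrm{polylog}(n)$ and has changed by a time of order $n^{k/2}$.
\end{abstract}

\section{Introduction}

The training of a wide artificial neural network (ANN) is governed by its NTK. The main theorem of Jacot, Gabriel and Hongler \cite[Theorem 2]{JGH} states that this kernel does not move in the infinite-width limit. The parameters may follow any training direction $d_t$, for instance one produced by a competing network, provided that the length $\int_0^T\|d_t\|_{p^{in}}dt$ is stochastically bounded.

For gradient descent on a fixed cost, much more is now known. There are finite-width bounds for least squares \cite{ALS,Arora,Lee} and for classification \cite{Plenk}. The decrease of the cost limits the displacement of the parameters, which leads to tight bounds on lazy training \cite{COB,BL}. Huang and Yau \cite{HY} controlled a hierarchy of higher-order kernels along the least-squares flow, up to time $n^{1/2-\eta}$ at width $n$. They showed that the NTK of a smooth network moves at the rate $1/n$, up to logarithms (see also \cite{DG}).

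For a general direction, such as those of adversarial training \cite{Fra}, there is no decreasing cost. The arguments that we know of either bound the displacement by the length and control the network in a ball \cite{LZB}, or integrate the hierarchy in absolute value. They cannot go past length $\sqrt n$, since a constant direction with a length of this order already changes the kernel. An oscillating direction, however, undoes most of its own work. The cancellation is imperfect: label noise, for example, eventually drives a two-layer linear network out of the lazy regime \cite{Zhang}. The problem is thus to find a measure of the direction which accounts for cancellation and still controls the kernel.

\subsection{Contribution}

We show that the $p$-variation of Lyons \cite{Lyons} is such a measure. It equals the length for $p=1$, never exceeds it, and can be smaller by an arbitrarily large factor.
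\begin{itemize}
\item For every $p\geq1$ and every depth, the NTK stays constant as long as the $p$-variation is below $\sqrt n/\mathrm{polylog}(n)$ (Theorem \ref{thm:main}). The estimate is uniform over inputs, datasets and directions, including directions chosen with knowledge of the weights. We also expand the moving kernel to every order.
\item The scale $\sqrt n$ cannot be exceeded at any depth. Each time scale $n^{k/2}$ allowed by the theorem is attained. For $p=5$, a variation of $o(\sqrt n)$ does not even keep the kernel bounded (Theorem \ref{thm:sharp}).
\item The hypothesis can be checked for directions which depend on the network. We do so for least squares with arbitrarily moving targets (Section \ref{sec:ls}).
\end{itemize}

The closest earlier work is \cite{HY}. We take from it the hierarchy, the smallness of its odd terms, and the idea of closing it at a high order with Euclidean norms. The expansion in iterated integrals goes back to Chen and Fliess \cite{Chen,Fliess}, and our local estimate is Davie's \cite{Davie,FV}. The new step is to combine them, at an order growing like $\log n$, into a control of every individual neuron which does not involve the length.

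\section{Neural networks}

We use the parametrization of \cite{JGH}. The depth $L\ge2$, the dimensions $n_0,n_L$ and the bias factor $\beta\ge0$ are fixed, and $n_1=\dots=n_{L-1}=n$. Inputs lie in a fixed closed ball $\B\subset\R^{n_0}$. Starting from $\alpha^{(0)}(x)=x$, set
\[
z^{(\ell+1)}(x)=\frac1{\sqrt{n_\ell}}W^{(\ell)}\alpha^{(\ell)}(x)+\beta b^{(\ell)},\qquad
\alpha^{(\ell)}(x)=\sigma\big(z^{(\ell)}(x)\big),\qquad f_\theta=z^{(L)}.
\]
The initial parameter vector $\theta_0$ has iid $\mathcal N(0,1)$ entries. We assume that $\sigma$ is smooth and that, for some $\gamma\geq 1$,
\begin{equation}\label{eq:sigma}
\|\sigma^{(r)}\|_\infty\le(\gamma r)^{\gamma r}\qquad\text{for all }r\ge1 .
\end{equation}
By Cauchy's estimates, this covers tanh, the logistic function, softplus, erf, GELU, SiLU and the sine.

An \emph{index} is a pair $i=(x,k)\in\B\times\{1,\dots,n_L\}$, and $f_i(\theta)$ is the $k$-th coordinate of $f_\theta(x)$. A dataset $x_1,\dots,x_N\in\B$ has an empirical measure $p^{in}$ and a seminorm $\|d\|_{p^{in}}^2=\frac1N\sum_m|d(x_m)|^2$. A \emph{training direction} is a family of functions $d_t:\B\to\R^{n_L}$, $t\in[0,T]$, integrable in $t$ on the data. A \emph{training path} is a solution of
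\begin{equation}\label{eq:train}
\partial_t\theta_t=\big\langle\nabla_\theta f_{\theta_t},d_t\big\rangle_{p^{in}}=\sum_iu^i_t\,X_i(\theta_t),
\qquad X_i=\nabla f_i,\quad u_t^{(x_m,k)}=\tfrac1N\,d_{t,k}(x_m),
\end{equation}
where the sum runs over the indices of the dataset. Gradient flow on a functional cost is a special case.

We also view $X_i$ as the derivation $\varphi\mapsto D\varphi\,X_i$. For a word $w=i_1\cdots i_k$ of length $|w|=k$ we write $X_w=X_{i_1}\cdots X_{i_k}$.

\section{Variation of a training direction}\label{sec:var}

The iterated integrals of a direction, as tensors and in coordinates, are
\[
\mathbf S^k_{s,t}=\int_{s<t_1<\dots<t_k<t}d_{t_1}\otimes\dots\otimes d_{t_k},\qquad
S^{i_1\cdots i_k}_{s,t}=\int_{s<t_1<\dots<t_k<t}u^{i_1}_{t_1}\cdots u^{i_k}_{t_k},
\]
with $S^\emptyset=1$. Tensors carry the Hilbert norm induced by $\|\cdot\|_{p^{in}}$, so that $\sum_{|w|=k}|S^w_{s,t}|\le n_L^{k/2}\|\mathbf S^k_{s,t}\|$. For $p\ge1$ and $J=\lfloor p\rfloor$, define
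\[
\|\mathbf S_{s,t}\|_J=\max_{1\le k\le J}\big(k!\,\|\mathbf S^k_{s,t}\|\big)^{1/k},\qquad
\Var_p(d)=\sup_{0=t_0<\dots<t_m=T}\Big(\sum_{j<m}\|\mathbf S_{t_j,t_{j+1}}\|_J^p\Big)^{1/p}.
\]
Since $\|\mathbf S_{s,t}\|_J\le\int_s^t\|d_r\|_{p^{in}}dr$, we have
\[
\Var_p(d)\le\Var_1(d)=\int_0^T\|d_t\|_{p^{in}}\,dt .
\]
Chen's identity $S^w_{s,t}=\sum_{w=w'w''}S^{w'}_{s,r}S^{w''}_{r,t}$ and the binomial formula give $\|\mathbf S_{s,t}\|_J\le\|\mathbf S_{s,r}\|_J+\|\mathbf S_{r,t}\|_J$ for $s\le r\le t$. By Minkowski's inequality, $\Var_p(d|_{[0,t]})$ therefore grows no faster than the length. In particular it is continuous in $t$.

\subsection{Oscillating directions}

Fix a dataset. Say that a bounded $1$-periodic direction has \emph{order $k$} if $\mathbf S^j_{0,1}=0$ for $1\le j<k$. Order $2$ means zero mean. Order $3$ means that the loop $t\mapsto\int_0^td_s\,ds$ also encloses no signed area, like a figure eight.

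Over $m$ whole periods, the integrals of order below $k$ vanish and $\mathbf S^k_{0,m}=m\mathbf S^k_{0,1}$. Bounding incomplete periods by their length gives $\|\mathbf S_{s,t}\|_k^k\le C(t-s)$. By scaling, the accelerated directions $d^\nu_t=\nu^{1-1/k}d_{\nu t}$ satisfy
\begin{equation}\label{eq:periodic}
\Var_k(d^\nu)\le C\,T^{1/k}\qquad\text{for all }\nu\ge1,
\end{equation}
whereas their length is of order $\nu^{1-1/k}T$.

\section{Neural tangent kernel}

The NTK is $\Theta_{ij}=\nabla f_i\cdot\nabla f_j=X_if_j$. Along a training path, $\partial_tf_j=\sum_i\Theta_{ji}(\theta_t)u^i_t$ for every index $j$, in the dataset or not.

\subsection{Initialization}

At each pair of inputs, $\Theta(\theta_0)$ converges in probability to the deterministic kernel $\Theta^{(L)}_\infty\otimes Id_{n_L}$ of \cite[Theorem 1]{JGH}. For widths growing together this is proved in \cite{Yang}. The motion of the NTK involves its derivatives $X_w\Theta$, which are bounded in \cite{HY} for words of fixed length. We need words of growing length.

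\begin{prop}\label{prop:init}
There is $\lambda=(\log n)^{O(1)}$ such that, for large $n$ and with probability at least $1-e^{-(\log n)^2}$, all indices $i,j$ and all words with $|w|\le\lceil\log n\rceil$ satisfy
\[
|X_w\Theta_{ij}(\theta_0)|\le\lambda^{|w|+1}\,n^{-\lceil|w|/2\rceil}.
\]
\end{prop}

\subsection{Training}

The following is our main result. Proofs are given in the appendix.

\begin{thm}\label{thm:main}
Fix $p\ge1$. There is a constant $c$ such that, for large $n$ and with probability at least $1-e^{-(\log n)^2}$ over $\theta_0$, the following holds for every finite dataset in $\B$, every $T$ and every training path on $[0,T]$. Set
\[
\rho=\max\{1,\Var_p(d)\},\qquad\kappa=(\log n)^c\,\frac{\rho}{\sqrt n}.
\]
If $\kappa\le1$, then for all $t\le T$ and all indices $i,j$,
\begin{align}
|\Theta_{ij}(\theta_t)-\Theta_{ij}(\theta_0)|&\le\kappa^2,\label{eq:main1}\\
\Big|f_j(\theta_t)-f_j(\theta_0)-\sum_{i'}\Theta_{ji'}(\theta_0)\int_0^tu^{i'}_s\,ds\Big|&\le\kappa^2\rho.\label{eq:main2}
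\end{align}
Moreover, for each fixed $m\geq0$ and $n$ large in terms of $m$,
\begin{equation}\label{eq:main3}
\Big|\Theta_{ij}(\theta_t)-\sum_{|w|\le m}X_w\Theta_{ij}(\theta_0)\,S^w_{0,t}\Big|\le\kappa^{m+1}.
\end{equation}
In particular, if $\kappa\to0$ in probability, then at each pair of inputs $\Theta(\theta_t)\to\Theta^{(L)}_\infty\otimes Id_{n_L}$ in probability, uniformly for $t\in[0,T]$.
\end{thm}

The hypothesis of \cite{JGH} is that $\Var_1(d)$ is stochastically bounded. Here it suffices that one of the variations be slightly smaller than $\sqrt n$. By \eqref{eq:periodic}, a direction of order $k$ leaves the kernel asymptotically constant as long as $T=o\big(n^{k/2}(\log n)^{-ck}\big)$. The same is true of $d^\nu$, however fast $\nu$ grows with $n$.

\begin{rem}
We assume more than \cite{JGH} about the network: the hidden widths are equal, rather than sent to infinity one by one, and $\sigma$ has more than two derivatives. In the range $\rho\le n^{1/2-\eta}$, finitely many bounded derivatives suffice (Remark \ref{rem:finite}).
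\end{rem}

\subsection{Optimality}

\begin{thm}\label{thm:sharp}
Let $n_L=1$. Each of the following events has probability tending to one.
\begin{enumerate}
\item[(i)] Let $L\geq2$, $\beta>0$ and $\inf\sigma'>0$. Under the direction $d\equiv1$ on a single data point, the NTK moves by a fixed positive amount before time $C\sqrt n$. Up to that time, $\Var_p(d)\le C\sqrt n$ for all $p$.
\end{enumerate}
In (ii) and (iii), let $L=2$, $n_0=1$, $\beta=0$ and $\sigma(z)=\sin(z+1)$.
\begin{enumerate}
\item[(ii)] Let $k\ge1$. For a suitable two-point dataset, direction of order $k$ and $\tau>0$, all independent of $n$, the NTK has moved by a fixed positive amount at time $\lfloor\tau n^{k/2}\rfloor$.
\item[(iii)] For a suitable deterministic direction on the dataset $\{0,1\}$, with $\Var_5(d)\le C\sqrt n\,(\log n)^{-1/10}$, an entry of the NTK reaches $n/2$.
\end{enumerate}
\end{thm}

In (ii), the iterated integrals of order below $k$ stay bounded at all times. The integrals of every order can therefore be the first to move the kernel. Part (iii) shows that a logarithmic loss in Theorem \ref{thm:main} is unavoidable. It is caused by a single neuron with a large initial weight.

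\section{Least-squares regression}\label{sec:ls}

When the direction depends on the network, its variation is not known in advance. It can be estimated from the range of the outputs, $R=\sup_{t\le T}\|f_{\theta_t}-f_{\theta_0}\|_{p^{in}}$.

\begin{cor}\label{cor}
Fix a dataset on which the Gram matrix of $\Theta^{(L)}_\infty$ is positive definite. There are $C,c'$ such that, with probability tending to one, every training path with $R\Var_1(d)\le n(\log n)^{-c'}$ satisfies $\Var_2(d)^2\le CR\Var_1(d)$ and
\[
\sup_{t,i,j}|\Theta_{ij}(\theta_t)-\Theta_{ij}(\theta_0)|\le(\log n)^{c'-1}\,\frac{1+R\Var_1(d)}n .
\]
\end{cor}

Take for example $d_t=f^*_t-f_{\theta_t}$, where the targets $f_t^*$ are uniformly bounded and may be chosen by an adversary. Let $t'$ be the first time at which the Gram matrix $H_t$ of the NTK differs from its limit, in operator norm, by half of the limit's smallest eigenvalue. The vector $F_t$ of outputs on the data satisfies $\partial_t|F_t|^2=\frac2NF_t^TH_t(F^*_t-F_t)$. Before $t'$, this is negative whenever $|F_t|$ exceeds a constant. On any interval $[0,t]\subset[0,t']$, the quantities $R$ and $\Var_1(d)/t$ are thus stochastically bounded. The corollary then rules out $t'\le n(\log n)^{-c'-1}$, and the kernel is asymptotically constant up to that time.

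\section{Conclusion}

The NTK of a wide smooth network is controlled by the iterated integrals of the training direction, those of order $k$ being measured on the scale $n^{k/2}$. The kernel description of training therefore holds along paths of any length whose $p$-variation is below $\sqrt n$ by a power of $\log n$. We have not determined the best such power, and our method does not cover the ReLU.

\appendix
\section{Appendix}

Throughout, $n$ is large. In Sections \ref{app:init}--\ref{app:apriori}, constants $C,C_1,C_2$ depend only on $\sigma,L,n_0,n_L,\beta,\B$ and $p$. We write $|\cdot|$ for the Euclidean norm, $\odot$ for the entrywise product and $\langle v\rangle$ for the mean of the entries of $v\in\R^n$. We set
\[
h=n^{-1/2},\qquad\partial_i=h^{-1}X_i,\qquad\partial_w=h^{-|w|}X_w .
\]

\subsection{Asymptotics at Initialization}\label{app:init}

Let $a_k\in\R^n$ be the $k$-th row of $W^{(L-1)}$, let $A^{(\ell)}=hW^{(\ell)}$ for $1\le\ell\le L-2$, and let $\Pi v=\langle v\rangle\mathbf 1$. A \emph{monomial} is a formal expression, defining a map $\theta\mapsto v(\theta)\in\R^n$, built by the following rules.
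\begin{itemize}
\item The \emph{leaves} are $\mathbf 1$ and $a_k$, of degree $1$, and $\sigma^{(r)}(z^{(\ell)}(x))$, of degree $r+1$. Here $r\ge0$, $1\le\ell\le L-1$ and $x\in\B$.
\item The product $v\odot v'$ of two monomials has degree $\deg v+\deg v'$.
\item If $A$ is one of $A^{(\ell)},(A^{(\ell)})^T,\Pi$, then $Av$ has degree $\deg v+1$.
\end{itemize}
A monomial is even or odd according to its number of leaves $a_k$. Its \emph{shape} is obtained by forgetting the inputs $x$. There are at most $C^m$ shapes of degree at most $m$, since each is a string of length $O(m)$ in a finite alphabet. A \emph{combination} is a linear combination of monomials with deterministic coefficients. Its \emph{weight} is the sum of the absolute values of the coefficients.

For $i=(x,k)$, the backpropagated vectors
\[
\delta_i^{(L-1)}=\sigma'(z^{(L-1)}(x))\odot a_k,\qquad
\delta_i^{(\ell)}=\sigma'(z^{(\ell)}(x))\odot(A^{(\ell)})^T\delta_i^{(\ell+1)}
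\]
are odd monomials. The block of $\nabla f_i$ belonging to the last bias is constant, and the other nonzero blocks are
\begin{equation}\label{eq:blocks}
\begin{aligned}
\nabla_{W^{(0)}}f_i&=\tfrac h{\sqrt{n_0}}\,\delta_i^{(1)}x^T,&\qquad
\nabla_{W^{(\ell)}}f_i&=\tfrac1n\,\delta_i^{(\ell+1)}\alpha^{(\ell)}(x)^T&&(1\le\ell\le L-2),\\
\nabla_{a_k}f_i&=h\,\alpha^{(L-1)}(x),&
\nabla_{b^{(\ell)}}f_i&=h\beta\,\delta_i^{(\ell+1)}&&(0\le\ell\le L-2).
\end{aligned}
\end{equation}

\begin{lem}\label{lem:algebra}
There is a constant $q\in\mathbb N$ with the following properties. Each $\Theta_{ij}$ is the mean of an even combination of degree and weight at most $q$. If $v$ is a monomial, then $\partial_iv$ is a combination of the opposite parity, of degree at most $\deg v+q$ and weight at most $q\deg v$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:blocks} and $\langle v\rangle\langle v'\rangle=\langle v\odot\Pi v'\rangle$. For the second, \eqref{eq:blocks} gives $\partial_ia_{k'}=1_{k=k'}\alpha^{(L-1)}(x)$ and
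\begin{align*}
(\partial_iA^{(\ell)})v&=\delta_i^{(\ell+1)}\odot\Pi\big(\alpha^{(\ell)}(x)\odot v\big),\qquad
(\partial_iA^{(\ell)})^Tv=\alpha^{(\ell)}(x)\odot\Pi\big(\delta_i^{(\ell+1)}\odot v\big),\\
\partial_iz^{(1)}(x')&=(\beta^2+x^Tx'/n_0)\,\delta^{(1)}_i,\\
\partial_iz^{(\ell+1)}(x')&=\big(\beta^2\mathbf 1+\Pi(\alpha^{(\ell)}(x)\odot\alpha^{(\ell)}(x'))\big)\odot\delta_i^{(\ell+1)}
+A^{(\ell)}\big(\sigma'(z^{(\ell)}(x'))\odot\partial_iz^{(\ell)}(x')\big).
\end{align*}
Thus $\partial_iz^{(\ell)}(x')$ is an odd combination of bounded degree and weight. Also $\partial_i\sigma^{(r)}(z)=\sigma^{(r+1)}(z)\odot\partial_iz$. The Leibniz rule produces one term for each leaf or matrix in $v$, and there are at most $\deg v$ of these.
\end{proof}

Enlarge $q$ so that it also bounds the degrees and the total weight of the blocks of $\nabla f_i$. Here the factors $h$ and $1/n$ are not counted in the weight, and $vv'^T/n$ has degree $\deg v+\deg v'$. Set
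\[
K=\lceil\log n\rceil,\qquad G=q(K+J),\qquad\Lambda=(\log n)^{2\gamma+8},\qquad\lambda=2qG\Lambda^q,\qquad Q=(\log n)^K .
\]
The number $Q$ exceeds every fixed power of $n$, and $\Lambda^G\le Q^C$.

Let $E_0$ be the set of $\theta$ for which all $\|A^{(\ell)}\|_{op}\le3$, and $W^{(0)}$, the $a_k$ and the $b^{(\ell)}$ have Euclidean norm at most $C\sqrt n$. Standard Gaussian estimates give $\Pb(\theta_0\notin E_0)\le e^{-n/C}$.

\begin{lem}\label{lem:init}
With probability at least $1-e^{-(\log n)^2}$, we have $\theta_0\in E_0$, and every monomial of degree at most $2G$ satisfies
\[
\|v(\theta_0)\|_\infty\le\Lambda^{\deg v},\qquad\text{and}\qquad|\langle v(\theta_0)\rangle|\le h\Lambda^{\deg v}\quad\text{if $v$ is odd.}
\]
\end{lem}

\begin{proof}
Let $E_m\subset E_0$ be the set where these bounds hold for all degrees up to $m$. We show by induction on $m\le2G$ that $\Pb(E_{m-1}\setminus E_m)\le e^{-(\log n)^3}$. In particular, we may assume $\Pb(E_{m-1})\ge3/4$.

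\emph{Lipschitz bounds.} Put $\Gamma_m=m\Lambda^{m-1/2}$. Let $v,\tilde v$ have the same shape, of degree $m'\le m$, with corresponding inputs at distance at most $\epsilon$. We claim that for $\theta,\tilde\theta\in E_{m-1}$,
\begin{equation}\label{eq:lip}
|v(\theta)|\le\sqrt n\,\Gamma_{m'},\qquad|v(\theta)-\tilde v(\tilde\theta)|\le\Gamma_{m'}\big(|\theta-\tilde\theta|+\sqrt n\,\epsilon\big).
\end{equation}
On $E_0$, the preactivations satisfy these bounds with a constant in place of $\Gamma_{m'}$, by induction on the layer. This proves \eqref{eq:lip} for leaves, since \eqref{eq:sigma} gives $C\|\sigma^{(r)}\|_\infty\le\Lambda^{r/2}$ for $1\le r\le3G$. In a product, the factors have degrees $m_1,m_2<m$, so their sup norms are bounded on $E_{m-1}$. The resulting constant is $\Lambda^{m_1}\Gamma_{m_2}+\Lambda^{m_2}\Gamma_{m_1}=\Gamma_{m_1+m_2}$. Applying a matrix multiplies the constant by at most $4$, because $\|A\|_{op}\le3$ and $\|A-\tilde A\|_{op}\le h|\theta-\tilde\theta|$. This proves the claim.

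\emph{Concentration.} Two sets at distance at least $r$ have standard Gaussian measures whose product is at most $e^{-r^2/4}$ \cite{Maurey}. Take $r=(\log n)^2$ and fix $v$ of degree $m$.

Applying one permutation to the neurons of all hidden layers preserves the measure and the set $E_{m-1}$, and permutes the entries of $v$. Hence $\E[1_{E_{m-1}}v_j^2]\le\Gamma_m^2$ for each entry $j$. The set $E_{m-1}\cap\{|v_j|\le2\Gamma_m\}$ thus has measure at least $1/2$. By \eqref{eq:lip},
\[
\Pb\big(E_{m-1}\cap\{|v_j|>(r+2)\Gamma_m\}\big)\le2e^{-r^2/4}.
\]
If $v$ is odd, changing the sign of $W^{(L-1)}$ preserves $E_{m-1}$ and changes the sign of $v$. Both sets $E_{m-1}\cap\{\pm\langle v\rangle\le0\}$ then have measure at least $3/8$. As $\langle v\rangle$ is $h\Gamma_m$-Lipschitz on $E_{m-1}$,
\[
\Pb\big(E_{m-1}\cap\{|\langle v\rangle|>rh\Gamma_m\}\big)\le6e^{-r^2/4}.
\]

Take a union bound over entries, shapes, and inputs in an $h$-net of $\B$. There are at most $e^{C(\log n)^2}$ cases. By \eqref{eq:lip}, passing to arbitrary inputs costs $\Gamma_m$ for an entry and $h\Gamma_m$ for the mean. Since $(r+3)\Gamma_m\le\Lambda^m$, the induction is complete.
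\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:init}]
By Lemma \ref{lem:algebra}, $\partial_w\Theta_{ij}$ is the mean of a combination with the parity of $|w|$, of degree at most $q(|w|+1)$ and weight at most $q(2qG)^{|w|}$. Apply Lemma \ref{lem:init} and multiply by $h^{|w|}$.
\end{proof}

\subsection{Asymptotics during Training}

We work on the event of Lemma \ref{lem:init}. The rest of the argument is deterministic. Fix a training path with $\kappa\le1$.

\paragraph{A clock.} There is a continuous nondecreasing function $\chi$ on $[0,T]$ such that $\omega(s,t)=\chi(t)-\chi(s)$ satisfies, for some $\epsilon>0$,
\begin{equation}\label{eq:clock}
\sum_{|w|=k}|S^w_{s,t}|\le\omega(s,t)^{k/p}\ \ (k\ge1),\qquad
\omega(s,t)\ge\epsilon\int_s^t\sum_i|u^i|,\qquad
\varrho:=\omega(0,T)^{1/p}\le C\rho .
\end{equation}
This is a form of Lyons' extension theorem \cite{Lyons}, and we recall the argument. Start with $\chi(t)=\Var_p(d|_{[0,t]})^p+\epsilon\int_0^t\sum_i|u^i|$, with $\epsilon$ so small that $\chi(T)\le2\rho^p$. Let $m_k$ be the supremum over $s<t$ of $\omega^{-k/p}\sum_{|w|=k}|S^w|$. It is finite thanks to the second term of $\chi$, and $m_k\le n_L^{k/2}$ for $k\le J$. Cutting an interval into halves of equal $\omega$ and using Chen's identity gives
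\[
m_k\le2^{1-k/p}m_k+\sum_{0<j<k}m_jm_{k-j}.
\]
For $k>J$ we have $2^{1-k/p}\le2^{1-(J+1)/p}<1$. Comparison with the Catalan recursion yields $m_k\le C^k$. Multiplying $\chi$ by $C^p$ gives \eqref{eq:clock}.

\paragraph{Remainders.} For a smooth map $\varphi$ on the parameter space, put
\[
\mathcal R^m_{s,t}\varphi=\varphi(\theta_t)-\sum_{|w|\le m}X_w\varphi(\theta_s)\,S^w_{s,t}.
\]
Inserting Chen's identity and summing first over the prefix of each word gives, for $s\le r\le t$,
\begin{equation}\label{eq:chen}
\mathcal R^m_{s,t}\varphi=\mathcal R^m_{r,t}\varphi+\sum_{|w|\le m}\big(\mathcal R^{m-|w|}_{s,r}X_w\varphi\big)\,S^w_{r,t}.
\end{equation}

An \emph{observable} is a monomial of degree at most $G$, the map $\theta\mapsto h\theta$, or one of the maps $hf_j$. Note that $\partial_i(h\theta)=\nabla f_i$ and $\partial_i(hf_j)=\Theta_{ij}$. Define the closed set
\[
\mathcal G=\big\{\theta:\ |\theta-\theta_0|\le\sqrt n,\ \ \|v(\theta)\|_\infty\le2\Lambda^{\deg v}\text{ whenever }\deg v\le G\big\}.
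\]
The next two lemmas are proved in Section \ref{app:apriori}. Derivatives are measured in the Euclidean operator norms of multilinear maps.

\begin{lem}\label{lem:crude}
Let $\varphi$ be an observable and $|w|\le K+J$. On the unit ball around any point of $\mathcal G$, the derivatives of $\partial_w\varphi$ of orders $1,\dots,J+1$ are bounded by $Q^C$. So is $\partial_w\varphi$ itself if $|w|\ge1$.
\end{lem}

\begin{lem}\label{lem:davie}
Let $M\ge1$. Suppose that on the unit ball around $\theta_s$, the fields $X_i$, and the derivatives of orders $1,\dots,J+1$ of the $X_i$ and of $\varphi$, are bounded by $M$. If $M\omega(s,t)^{1/p}\le c_p$, then
\[
|\mathcal R^J_{s,t}\varphi|\le C_pM^{J+2}\,\omega(s,t)^{(J+1)/p}.
\]
The positive constants $c_p,C_p$ depend only on $p$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We take $c$ large enough that $(\log n)^c\ge\lambda^3$. Then $\lambda h\varrho\le1/8$.

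\emph{Step 1: expansion to order $K$.} Suppose that the path stays in $\mathcal G$ on $[0,t]$. We claim that every observable satisfies
\begin{equation}\label{eq:global}
|\mathcal R^K_{0,t}\varphi|\le1/Q .
\end{equation}
Divide $[0,t]$ into $M_0=\lceil Q^B\rceil$ intervals $[t_j,t_{j+1}]$ of equal $\omega$, where $B$ is a constant to be chosen. On each of them $\omega^{1/p}\le\zeta:=\varrho M_0^{-1/p}$. Iterating \eqref{eq:chen} gives
\begin{equation}\label{eq:telescope}
\mathcal R^K_{0,t}\varphi=\sum_{j<M_0}\ \sum_{|w|\le K}h^{|w|}\big(\mathcal R^{K-|w|}_{t_j,t_{j+1}}\partial_w\varphi\big)\,S^w_{t_{j+1},t}.
\end{equation}
Lemma \ref{lem:crude} bounds both $\partial_w\varphi$ and $X_i=\partial_i(h\theta)$ near $\theta_{t_j}$. Since $\varrho\le Q$, Lemma \ref{lem:davie} applies when $B$ is large, and gives $|\mathcal R^J_{t_j,t_{j+1}}\partial_w\varphi|\le Q^C\zeta^{J+1}$. By Lemma \ref{lem:crude} and \eqref{eq:clock}, the remainders of orders $l-1$ and $l$ differ by at most $Q^C\zeta^l$, as long as $l+|w|\le K+J$.

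The remainder in \eqref{eq:telescope} is therefore at most $Q^C\zeta^{J+1}$ if $|w|\le K-J$, and at most $Q^C$ otherwise. Summing over words with \eqref{eq:clock}, we obtain
\[
|\mathcal R^K_{0,t}\varphi|\le Q^{C_2}\Big(\varrho^{J+1}M_0^{1-(J+1)/p}+M_0\,(h\varrho)^{K-J}\Big),
\]
where $C_2$ depends on neither $B$ nor $c$. As $J+1>p$, we can fix $B$ so that the first term contributes at most $1/(2Q)$. Next, $h\varrho\le C(\log n)^{-c}$ gives $(h\varrho)^{K-J}\le Q^{-c/4}$. We fix $c$ so that the second term also contributes at most $1/(2Q)$. This proves \eqref{eq:global}.

\emph{Step 2: the path stays in $\mathcal G$.} For $1\le|w|\le K$ and $\deg v\le G$, Lemmas \ref{lem:algebra} and \ref{lem:init} and the formulas \eqref{eq:blocks} give, at $\theta_0$,
\[
\|\partial_wv\|_\infty\le\Lambda^{\deg v}\lambda^{|w|},\qquad|\partial_w(h\theta)|\le\lambda^{|w|}.
\]
For the second bound we used $h|v|\le\|v\|_\infty$ and $|vv'^T|/n\le\|v\|_\infty\|v'\|_\infty$. Now $\sum_{k\ge1}(\lambda h\varrho)^k+1/Q\le1/2$. If the path stays in $\mathcal G$ on $[0,t]$, then \eqref{eq:global} yields
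\[
\|v(\theta_t)\|_\infty\le\tfrac32\Lambda^{\deg v}\quad(\deg v\le G),\qquad|\theta_t-\theta_0|\le\tfrac12\sqrt n .
\]
The function $\theta\mapsto\sup_{\deg v\le G}\Lambda^{-\deg v}\|v(\theta)\|_\infty$ is continuous, since there are finitely many shapes and $\B$ is compact. So $\theta_t$ lies in the interior of $\mathcal G$. The path cannot have a first exit time, and \eqref{eq:global} holds for all $t\le T$.

\emph{Step 3: the estimates.} By Lemma \ref{lem:algebra} and \eqref{eq:global}, $|\mathcal R^K_{0,t}\Theta_{ij}|\le q/Q$. By Proposition \ref{prop:init}, the words of length $k$ contribute at most $\lambda(\lambda h\varrho)^k$ to the expansion of $\Theta_{ij}$, with an extra factor $h$ when $k$ is odd. Hence
\[
|\mathcal R^m_{0,t}\Theta_{ij}|\le2\lambda(\lambda h\varrho)^{m+1}+\frac qQ,\qquad
|\mathcal R^0_{0,t}\Theta_{ij}|\le\lambda^2h^2\varrho+2\lambda^3h^2\varrho^2+\frac qQ .
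\]
In the same way, $X_{wi}f_j=X_w\Theta_{ij}$ and \eqref{eq:global} for $hf_j$ give
\[
|\mathcal R^1_{0,t}f_j|\le\lambda^2h^2\varrho^2+2\lambda^3h^2\varrho^3+\sqrt n/Q .
\]
Since $\kappa\ge\lambda^3h\rho$, $\varrho\le C\rho$ and $\rho\ge1$, these three bounds imply \eqref{eq:main3}, \eqref{eq:main1} and \eqref{eq:main2}. The last assertion of the theorem follows from \eqref{eq:main1} and the convergence at initialization.
\end{proof}

\begin{rem}\label{rem:finite}
If $\rho\le n^{1/2-\eta}$, one can take $K$ to be a large constant and $Q=n^2$. Then $\Lambda^G$ is a power of $\log n$, so $C_2$ and $B$ do not depend on $K$, and Step 1 is closed by choosing $K$ instead of $c$. This proves \eqref{eq:main1} and \eqref{eq:main2} using only bounds on the derivatives of $\sigma$ of orders $1,\dots,3G$.
\end{rem}

\subsection{A Priori Control during Training}\label{app:apriori}

Lemma \ref{lem:crude} passes from degree $G$ to degree $2G$. It is essential that the factor $\sqrt n$ between the sup norm and the Euclidean norm is lost only once.

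\begin{proof}[Proof of Lemma \ref{lem:crude}]
All suprema are over the unit ball in question. For an $\R^n$-valued map $v$, let
\[
[v]=\max_{1\le j\le J+1}\sup\|D^jv\|,\qquad N_\infty(v)=\sup\|v\|_\infty+[v],\qquad N_2(v)=\sup|v|+[v].
\]
On the ball, each matrix $A$ is affine in $\theta$, with $\|A\|_{op}\le5$ and $\|DA\|\le h$. The Leibniz rule and $|v\odot v'|\le\|v\|_\infty|v'|\le|v||v'|$ give
\begin{equation}\label{eq:leibniz}
\begin{gathered}
N_*(v\odot v')\le CN_\infty(v)N_*(v')\quad(*=2,\infty),\\
N_2(Av)\le CN_2(v),\qquad[Av]\le C\big([v]+h\sup|v|\big)\le CN_\infty(v).
\end{gathered}
\end{equation}
The ball lies within $2\sqrt n$ of $\theta_0\in E_0$. Induction on the layer, with the chain rule and \eqref{eq:leibniz}, shows that $|z^{(\ell)}(x)|\le C\sqrt n$ and $[z^{(\ell)}(x)]\le C$. By \eqref{eq:sigma}, a leaf of degree at most $2G$ therefore has $[v]\le\Lambda^{C\deg v}$ and $N_2(v)\le\sqrt n\Lambda^{C\deg v}$.

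Suppose first that $\deg v\le G$. The center of the ball is in $\mathcal G$, so $N_\infty(v)\le2\Lambda^{\deg v}+2[v]$. We use this for leaves and after each application of a matrix, and the first line of \eqref{eq:leibniz} for products. By induction, for a suitable $C_1$,
\[
N_\infty(v)\le\Lambda^{C_1\deg v-1}\qquad(\deg v\le G).
\]
In a product of degree at most $2G$, one of the two factors has degree at most $G$. We bound that factor in $N_\infty$ and the other in $N_2$. A second induction gives
\[
N_2(v)\le\sqrt n\,\Lambda^{C_1\deg v}\le Q^C\qquad(\deg v\le2G).
\]

By Lemma \ref{lem:algebra} and \eqref{eq:blocks}, each $\partial_w\varphi$ with $1\le|w|\le K+J$ is made of constants, monomials of degree at most $2G$, their means, and products $vv'^T/n$. The total weight is at most $(2qG)^{K+J}\le Q^C$. This proves the lemma for $|w|\geq1$. For the empty word, it remains to note that $h\theta$ is linear and that $\nabla(hf_j)=h\,\partial_j(h\theta)$.
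\end{proof}

We include Davie's argument \cite{Davie,FV} to make clear that its constants depend on neither the number of parameters nor the size of the dataset.

\begin{proof}[Proof of Lemma \ref{lem:davie}]
Replacing $X_i,u,\omega,\varphi$ by $X_i/M,Mu,M^p\omega,\varphi/M$, we may take $M=1$. Stop the path if it reaches distance $1/2$ from $\theta_s$, and consider subintervals $[s',t']$ before that time. Write $\omega=\omega(s',t')$ and
\[
e(y)=\sum_{1\le|w|\le J}y^{|w|}\,X_w\mathrm{id}(\theta_{s'})\,S^w_{s',t'},\qquad0\le y\le1 .
\]
Then $|e|\le C\omega^{1/p}\le1/2$, and the $r$-th derivative of $e$ is $O(\omega^{r/p})$.

A product $S^wS^{w'}$ is the sum of the $S^{w''}$ over the shuffles $w''$ of $w$ and $w'$. Together with the Leibniz rule, this shows that the map
\[
\psi\mapsto\sum_{|w|\le J}y^{|w|}X_w\psi(\theta_{s'})S^w_{s',t'}
\]
is multiplicative modulo $y^{J+1}$. For polynomial $\psi$, its value is therefore the Taylor polynomial of order $J$ of $y\mapsto\psi(\theta_{s'}+e(y))$. The same is true for all smooth $\psi$, since both sides depend only on the $J$-jet of $\psi$.

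We have $\theta_{t'}=\theta_{s'}+e(1)+\mathcal R^J_{s',t'}\mathrm{id}$. Let $j\le J$, and let the derivatives of $\psi$ of orders $1,\dots,j+1$ be $O(1)$. Taylor's theorem in $y$ gives
\begin{equation}\label{eq:local}
|\mathcal R^j_{s',t'}\psi|\le C\big(\omega^{(j+1)/p}+|\mathcal R^J_{s',t'}\mathrm{id}|\big).
\end{equation}

Let $m$ be the supremum of $\omega^{-(J+1)/p}|\mathcal R^J_{s',t'}\mathrm{id}|$ over subintervals. Iterating \eqref{eq:train} bounds this remainder by $C(\int_{s'}^{t'}\sum_i|u^i|)^{J+1}\le C(\omega/\epsilon)^{J+1}$, so $m$ is finite. Cut $[s',t']$ into halves of equal $\omega$ and apply \eqref{eq:chen} to $\mathrm{id}$. For $|w|\ge1$, use \eqref{eq:local} with $\psi=X_w\mathrm{id}$ and $j=J-|w|$. This gives
\[
m\le2^{1-(J+1)/p}\,m+Cc_p\,m+C .
\]
For $c_p$ small, $m\le C$. It follows that $|\theta_{t'}-\theta_s|\le Cc_p<1/2$, so the path is never stopped. The lemma is now \eqref{eq:local} with $\psi=\varphi$ and $j=J$.
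\end{proof}

\subsection{Optimality of the Threshold}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Let $x$ be the data point and $c_0=\inf\sigma'$. Put $\bar\Theta=\Theta(x,x)-\beta^2$ and $m=\langle a_1\odot\alpha^{(L-1)}(x)\rangle=h(f_\theta(x)-\beta b^{(L-1)})$. Then $\partial_tm=h\bar\Theta$. Keeping two of the blocks \eqref{eq:blocks},
\[
\bar\Theta\ge\tfrac1n|\alpha^{(L-1)}(x)|^2+\tfrac1n\beta^2c_0^2|a_1|^2\ge2\beta c_0|m| .
\]
At initialization, $\bar\Theta$ converges to a constant $\vartheta\ge\beta^2c_0^2$. The path exists as long as $\bar\Theta$ is bounded, since $|\partial_t\theta|^2=\Theta(x,x)$. If $\bar\Theta$ stays in $[\vartheta/2,2\vartheta]$ on $[0,T]$, then $hT\vartheta/2\le m_T-m_0\le2\vartheta/(\beta c_0)$. Hence $T\le4\sqrt n/(\beta c_0)$.

\medskip
For (ii) and (iii), take the dataset $\{0,x\}$. A neuron is described by its output weight $a\sim\mathcal N(0,1)$ and its preactivation $z\sim\mathcal N(0,x^2)$ at $x$. Under a deterministic direction the neurons are iid, and each follows the planar vector field $h(u^1_tZ+u^2_tX)$, where
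\[
Z=\sigma(0)\,\partial_a,\qquad X=\sigma(z)\,\partial_a+aY,\qquad Y=x^2\sigma'(z)\,\partial_z .
\]
Solutions are global, since $\sigma$ and $\sigma'$ are bounded. Set $g_j=Y^j\sigma$ for $j\ge1$, and set $g_0=1$. Then $\Theta(x,x)$ is the average over the neurons of $\psi=\sigma^2+a^2g_1\ge0$.

For a function $g(z)$, one computes
\[
[\partial_a,X]=Y,\qquad[Y,X]=g_1\partial_a,\qquad[Y,g\partial_a]=(Yg)\partial_a,\qquad[g\partial_a,X]=gY-a(Yg)\partial_a .
\]
Up to positive constants, the following are thus iterated brackets of $Z$ and $X$, of orders $2j+1$ and $2j+2$:
\[
V_{2j+1}=g_j\,\partial_a,\qquad V_{2j+2}=g_jY-a(Yg_j)\,\partial_a\qquad(j\ge0).
\]

We use the classical realization of brackets by oscillations (compare \cite{KJ}). To a bracket $V$ of order $k$, associate the corresponding iterated commutator of unit segments, run in time $1$. By Chen's identity, its periodic extension is a direction of order $k$, and its $k$-th iterated integral over a period is the Lie polynomial defining $V$. The reversed path gives $-V$. At amplitude $\epsilon$, the map of one period is $\mathrm{id}+\epsilon^kV+O(\epsilon^{k+1})$, locally uniformly. This is a consistent one-step scheme for $V$ with step $\epsilon^k$. As $\epsilon\to0$, its iterates converge to the flow of $V$ on compact subintervals of the interval of existence.

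\medskip
(ii) Let $\Psi(\tau)=\E\,\psi(e^{\tau V_k}(a,z))$. For $k=2j+1$, we have $\Psi(\tau)-\Psi(0)=\tau^2\,\E[g_j^2g_1]$. For $k=2j+2$, the flow is global and multiplies $a$ by at most $e^{C|\tau|}$, so we may differentiate under the expectation:
\[
\Psi'(0)=\E\big[2\sigma g_1g_j+g_2g_j-2g_1Yg_j\big].
\]
Since $\sigma'^2=1-\sigma^2$, we have $g_j=x^{2j}P_j(\sigma)$. Here $P_0=1$, $P_1(y)=1-y^2$, and $P_{j+1}=(1-y^2)P_j'$ for $j\ge1$. These are nonzero polynomials with integer coefficients, so they do not vanish at the transcendental number $\sigma(0)=\sin1$. This shows that $\E[g_j^2g_1]>0$, and that for even $k$, as $x\to0$,
\[
x^{-2j-2}\,\Psi'(0)\to2\sin(1)\,P_1(\sin1)\,P_j(\sin1)\ne0 .
\]
Fix a small $x>0$ and reverse the direction if necessary. In both cases there is $\tau>0$ with $\Psi(\tau)>\Psi(0)$.

Use the direction associated with $\pm V_k$, so that the amplitude is $\epsilon=h$. At time $\lfloor\tau n^{k/2}\rfloor$, the law of a neuron converges to its image under the flow at time $\tau$. Choose $M$ such that the limiting mean of $\min(\psi,M)$ exceeds $\Psi(0)$. By Chebyshev's inequality for these bounded iid variables, $\Theta(x,x)$ then exceeds $\Psi(0)$ by a fixed amount with probability tending to one. At initialization it converges to $\Psi(0)$.

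\medskip
(iii) Take $x=1$ and $y=z+1$. Then $g_1=\cos^2y$, $g_2=-2\cos^2y\sin y$, and $g_3=-2$ at $y=0$. The bracket
\[
V=[X,V_4]=-\big(a^2g_3+Y(\sigma g_1)\big)\partial_a+2ag_2Y
\]
has order $5$. Along its flow, $\dot y=-4a\cos^3y\sin y$. Choose $y_0>0$ small and $a_0$ large. In the region $\{|y|\le y_0,\ a\ge a_0\}$, the quantity $|y|$ does not increase and $\dot a\ge a^2$. A solution starting there stays there, and $a$ tends to infinity within time $1/a(0)$.

Each neuron starts with $|y|\le y_0$ and $a\ge\sqrt{\log n}$ with probability $n^{-1/2-o(1)}$. Such a neuron therefore exists with probability tending to one. Its flow line reaches $a=2n$ strictly before time $(\log n)^{-1/2}$.

Let $d$ be the direction associated with $V$, and train with $d^\nu$ until $T=n^{5/2}(\log n)^{-1/2}$. The amplitude is $\epsilon=h\nu^{-1/5}$, and the $\nu T$ periods correspond to a flow time $\epsilon^5\nu T=(\log n)^{-1/2}$. For fixed $n$ and all large $\nu$, the neuron above thus reaches a state with $a\ge n$ and $\cos^2y\ge1/2$. At that moment $\Theta(1,1)\ge a^2\cos^2y/n\ge n/2$. By Fatou's lemma, we can choose a deterministic $\nu=\nu(n)$ at a cost of at most $1/n$ in probability. Finally, \eqref{eq:periodic} gives $\Var_5(d^\nu)\le C\sqrt n(\log n)^{-1/10}$.
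\end{proof}

\subsection{Bounded Outputs}

\begin{proof}[Proof of Corollary \ref{cor}]
Constants may now depend on the dataset. Let $p=2$, and let $T'\le T$ be the largest time with $\Var_2(d|_{[0,T']})^2\le C_3(1+R\Var_1(d))$, where $C_3\geq1$ will be chosen. For $c'\ge2c+2$, Theorem \ref{thm:main} applies on $[0,T']$ and gives the asserted bound on the kernel there. In particular, the Gram matrix $H_t$ and its inverse are bounded. The path stays in $\mathcal G$, so $|\partial_tH_t|\le Ch\lambda^2|u_t|$ by Lemma \ref{lem:algebra}.

Let $y_t$ be the change in the outputs on the data, $R'=\sup_{t\le T'}|y_t|$ and $l=\int_0^{T'}|u_t|dt$. From $\partial_ty=Hu$ we get $R'\le Cl$ and
\[
\int_0^tu_s\,ds=U^1_t+U^2_t,\qquad U^1=H^{-1}y,\qquad\partial_tU^2=H^{-1}(\partial_tH)H^{-1}y .
\]
We have $|U^1|\le CR'$. The length of $U^2$ is at most $Ch\lambda^2R'l\le\sqrt{R'l}$, by the hypothesis on $R\Var_1(d)$. Hence the length of $U^1$ is at most $Cl$.

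On a subinterval, let $l_1,l_2$ be the lengths of $U^1,U^2$, and let $D\le\min(CR',l_1)$ be the diameter of the range of $U^1$. The first iterated integral is at most $C(D+l_2)$. The second is at most $C(Dl_1+2Dl_2+l_2^2)$, as one sees by integrating $dU^1$ first in the mixed terms. Thus $\|\mathbf S\|_2^2\le C(R'l_1+l_2^2)$.

Summing over a partition gives $\Var_2(d|_{[0,T']})^2\le C_4R\Var_1(d)$, with $C_4$ independent of $C_3$. Choose $C_3>C_4$. The continuity of the variation then forces $T'=T$.
\end{proof}

\end{document}
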